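# FALSE LIMITS OF THE QUADRATIC PENALTY METHOD FOR MULTIOBJECTIVE PROBLEMS WITH ANALYTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luong and An proved that cluster points of weak efficient solutions of penalized multiobjective problems solve the original problem. We ask whether a good choice of constraint functions makes the same true of *local* solutions under the quadratic penalty. Let the feasible region be a closed convex subset of $\mathbb R^k$ with nonempty interior, whose tangent cone at $\bar x$ is not polyhedral. For every description of it by $m$ inequalities analytic at $\bar x$, we construct $k+1$ strongly convex quadratic objectives for which local solutions converge to $\bar x$, although $\bar x$ is not weak efficient. The normalized error is at least $(1-1/\nu)^{2m+o(m)}$, where $\nu\ge2$ is the degree of an irreducible piece of the boundary of the tangent cone. Polynomial descriptions attain this rate for a class of cones with nonsingular cross-section. For the second-order cone with $k\ge3$, the least worst-case error is $4^{-m+o(m)}$.

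2020 Mathematics Subject Classification: 90C29, 90C25, 41A10, 14P10.

Keywords and phrases: multiobjective optimization, penalty function, local weak efficient solution, second-order cone, incomplete polynomials.

## 1. Introduction

The exterior penalty method replaces the objectives $f_i$ on a closed convex set $D$ by the objectives $f_i+tP$ on a larger set, and lets $t\to+\infty$. When $D=\{x:g_j(x)\le0,\ j=1,\dots,m\}$, the usual choice is

$$P(x)=\sum_{j=1}^m[\max\{0,g_j(x)\}]^2. \tag{1.1}$$

Multiobjective versions of the method are studied in [6, 9, 14, 17]. Luong and An [14] show that cluster points of penalized weak efficient solutions are weak efficient. They assume that $P$ is convex and differentiable, and offer (1.1) as such a function. For convex objectives, this assumption makes every local solution global, so their theorem also covers the points that a descent method finds. The function (1.1) has these properties when the $g_j$ do, but convexity of $D$ alone is not enough. One might hope to recover the convexity of $P$, or at least the convergence of local solutions, by describing $D$ with better inequalities.

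The closest work on nonconvex descriptions is that of Lasserre [10, 11]. For compact convex sets satisfying Slater's condition, he shows that stationary points of the logarithmic barrier have optimal cluster points if no active constraint has zero gradient. Helton and Nie [8] convexify defining polynomials under curvature assumptions. Conditions under which limits of approximate stationary points satisfy the Karush–Kuhn–Tucker conditions are characterized in [1, 2]. These results impose regularity on a given description. We know of no earlier lower bound valid for all analytic descriptions of a set.

For $D$ with nonempty interior, we prove the following.

(1) If the tangent cone at $\bar x$ is not polyhedral, then no description analytic at $\bar x$ makes (1.1) convex. Each such description admits a strongly convex problem whose penalized local solutions converge to the non-solution $\bar x$.

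(2) The error is at least $(1-1/\nu)^{2m}\exp(-C\sqrt{m\log 2m})$. Here $\nu\ge 2$ and $C$ depend only on the tangent cone, and not on the degrees or coefficients of the constraints.

(3) The base $(1-1/\nu)^2$ is optimal for the regular cones of Definition 2.2. For the second-order cone it equals $1/4$.

Section 2 collects definitions and tools from complex analysis. The lower bound and the matching construction occupy Section 3, and Section 4 discusses their scope.

## 2. Preliminaries

Throughout, $D\subset\mathbb R^k$ is closed and convex with nonempty interior, the norm is Euclidean, and $s_+=\max\{0,s\}$. The *tangent cone* of $D$ at $\bar x\in D$ is the closure of $\bigcup_{s>0}s(D-\bar x)$.

Let $f=(f_1,\dots,f_r)$ be convex and differentiable on $\mathbb R^k$. A point $x\in D$ is *weak efficient* if no $y\in D$ has $f_i(y)<f_i(x)$ for every $i$. The set of these points is denoted by $S$.

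**Definition 2.1.** A *description* of $D$ is a list of $C^1$ functions $g_1,\dots,g_m$ on $\mathbb R^k$ such that $D=\{x: g_j(x)\le0\text{ for all }j\}$. It is *analytic at $\bar x$* if every $g_j$ is real analytic near $\bar x$.

A description determines the penalty (1.1) and the unconstrained problem with objectives $f_i^{(t)}=f_i+tP$. Let $S(t)$ be the set of its weak efficient solutions. Let $S_{\rm loc}(t)$ consist of the points that are weak efficient for it within some neighbourhood. Finally, let $S_{\rm cr}(t)$ consist of the points $x$ satisfying

$$\sum_i\lambda_i\nabla f_i(x)+t\nabla P(x)=0\quad\text{for some }\lambda_i\ge0,\ \sum_i\lambda_i=1. \tag{2.1}$$

By Gordan's theorem, (2.1) is the vector variational inequality used in [14], and $S(t)\subset S_{\rm loc}(t)\subset S_{\rm cr}(t)$. The three sets agree if $P$ is convex.

A *location problem* with *sites* $a_1,\dots,a_r$ has the objectives $f_i(x)=\frac12\|x-a_i\|^2$. These satisfy all the assumptions made on $f$ in [14, Theorem 3.5].

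**Definition 2.2.** Let $T\subset\mathbb R^k$ be a closed convex cone with nonempty interior.

(1) $T$ has a *boundary patch of degree $\nu$* if there are an irreducible real form $q$ of degree $\nu$ and a point $v_0\in\partial T$ such that $\nabla q(v_0)\ne0$ and $\partial T$ coincides with $\{q=0\}$ near $v_0$.

(2) $T$ is *regular of degree $\nu$* if $k\ge3$ and $T=\{z(y,1):y\in B,\ z\ge0\}$, where $B\subset\mathbb R^{k-1}$ is compact and convex, $0\in\operatorname{int}B$, and some irreducible real polynomial $q$ of degree $\nu\ge2$ satisfies

$$q\le0\text{ on }B,\qquad q=0\text{ and }\nabla q\ne0\text{ on }\partial B.$$

In (1), $q$ is also irreducible over $\mathbb C$. Otherwise it would be a constant multiple of some $H\overline H$, and all its real zeros would be singular.

In (2), invariance of domain shows that $\{q=0\}$ coincides with $\partial B$ near $\partial B$. Homogenizing $q$ therefore gives a boundary patch of degree $\nu$.

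For even $\nu$ and $k\ge3$, the cone $\{(y,z):\|y\|_\nu\le z\}$ is regular of degree $\nu$. The cone of positive semidefinite $n\times n$ matrices has a boundary patch of degree $n$, given by the determinant.

**Theorem 2.3** (Sadullaev [15]). *Let $V\subset\mathbb C^k$ be an irreducible algebraic variety. Let $\Sigma,Y\subset V$ be compact, with $\Sigma$ not pluripolar in $V$. There is $C_0\ge1$ such that $\max_Y|H|\le C_0^d\max_\Sigma|H|$ for all $d$ and all polynomials $H$ of degree at most $d$.*

**Theorem 2.4** (Cartan's estimate, [12, Chapter I, Theorem 11]). *Let $F$ be holomorphic on $|\zeta|\le2eR$, with $F(0)=1$ and $|F|\le M$, and let $0<\eta\le1$. Then*

$$\log|F(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M$$

*for $|\zeta|\le R$, outside a family of discs whose radii sum to at most $4\eta R$.*

**Theorem 2.5** ([7, 16]). *Let $\vartheta>0$ and $\vartheta^2<a<1$. Along a sequence $N\to\infty$, there are real polynomials $p_N(s)=\sum_{\vartheta N\le i\le N}c_{N,i}s^i$ converging to $1$ uniformly on $[a,1]$.*

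Theorems 2.3 and 2.4 yield a Remez inequality of a known type (compare [5]). Write $U$ for the closed unit ball of $\mathbb R^{k-1}$ and $|U|$ for its volume.

**Corollary 2.6.** *Let $V\subset\mathbb C^k$ be an irreducible algebraic hypersurface and let $Y\subset V$ be compact. Let $\varphi$ be a holomorphic chart of the regular part of $V$, defined near the closed ball of radius $12$ about $0$ in $\mathbb C^{k-1}$. There is $C$ such that, for all $m,d\ge1$ and all polynomials $H$ of degree at most $d$,*

$$|H(\varphi(\xi))|\ge(2m)^{-Cd}\max_Y|H|$$

*for all $\xi\in U$ outside a set of measure less than $|U|/m$.*

**Proof.** Enlarge $Y$ to contain the image of the complex ball, and assume $\max_Y|H|>0$. Let $\xi_0$ maximize $|H\circ\varphi|$ on $U$. A real ball is not pluripolar in $\mathbb C^{k-1}$, so Theorem 2.3 gives $\max_Y|H|\le C_0^d|H(\varphi(\xi_0))|$.

For each real unit vector $\omega$, apply Theorem 2.4 with $R=2$ and $M=C_0^d$ to

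$$F(\zeta)=H(\varphi(\xi_0+\zeta\omega))/H(\varphi(\xi_0)).$$

This is possible because $1+4e<12$. The exceptional part of $[0,2]$ has length at most $8\eta$. Using polar coordinates about $\xi_0$, the exceptional part of $U$ has measure at most $(k-1)2^{k+1}\eta|U|$. Take $\eta=1/(k2^{k+1}m)$. □

## 3. Analytic Descriptions and Local Solutions

We first find a ray along which every violated constraint has a misleading gradient.

### 3.1. The leading forms of the constraints

Translate $\bar x$ to $0$, and let $T$ be the tangent cone there. Consider a description analytic at $0$. Let $J$ be the set of indices $j$ such that $g_j(0)=0$ and $g_j$ is not identically zero near $0$. The remaining constraints hold throughout a neighbourhood of $0$. For $j\in J$, let $G_j$ be the first nonzero homogeneous term in the Taylor series of $g_j$, and let $d_j\ge1$ be its degree.

**Lemma 3.1.** (1) *Suppose that $G_j(p)\ne0$ for all $j\in J$. If all these numbers are negative, then $p\in\operatorname{int}T$. Otherwise $p\notin T$.*

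(2) *If $T$ is not polyhedral, it has a boundary patch of some degree $\nu\ge2$.*

**Proof.** As $s\downarrow0$, we have $s^{-d_j}g_j(sx)\to G_j(x)$ uniformly for $x$ near $p$. For these $x$ and all small $s>0$, the point $sx$ is therefore feasible in the first case and infeasible in the second. Since $D$ is convex and contains $0$, this proves (1).

By (1), $\partial T$ is the union of the finitely many closed sets $\partial T\cap\{q=0\}$, where $q$ runs over the irreducible factors of the $G_j$. Their relative interiors have dense union in $\partial T$.

Suppose that only linear factors give nonempty relative interiors. Then $\partial T$ lies in finitely many hyperplanes. Thus $T$ is a convex union of closed cells of a hyperplane arrangement, and is polyhedral.

Otherwise, a factor $q$ of degree at least two vanishes on a nonempty open subset of $\partial T$. The singular set of $\{q=0\}$ has dimension at most $k-2$, so this subset contains a point where $\nabla q\neq0$. Near that point, $\partial T$ and $\{q=0\}$ coincide by invariance of domain. □

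The *logarithmic measure* of $E\subset(0,\infty)$ is $\int_Ed\sigma/\sigma$. The next lemma is a multiplicative analogue of inequalities of Loomis [13] and Borwein [4]. Its proof follows the classical method for weak-type estimates of conjugate functions.

**Lemma 3.2.** *Let $\gamma$ be a complex polynomial of degree $n\ge1$, and let $\kappa>1$. The set of $\sigma>0$ with $\gamma(\sigma)\ne0$ and $\operatorname{Re}\,(\sigma\gamma'(\sigma)/\gamma(\sigma))\ge\kappa n$ has logarithmic measure at most $2\log\frac{\kappa}{\kappa-1}$.*

**Proof.** The bound is continuous in $\kappa$, so it suffices to treat the set defined by strict inequality. By perturbation and Fatou's lemma, we may then assume that no zero of $\gamma$ lies in $[0,\infty)$. Write the zeros as $\beta_l^2$ with $\operatorname{Im}\beta_l<0$, and put

$$F(\zeta)=\frac1{2n}\sum_{l=1}^n\Big(\frac{\zeta}{\zeta-\beta_l}+\frac{\zeta}{\zeta+\overline{\beta_l}}\Big).$$

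All poles lie in the open lower half-plane, $F(0)=0$, and $F(\infty)=1$. For $s>0$,

$$\operatorname{Re}F(s)=\frac1n\operatorname{Re}\frac{s^2\gamma'(s^2)}{\gamma(s^2)},\qquad \operatorname{Im}F(s)<0,\qquad F(is)\in(-1,1).$$

By the maximum principle, $\operatorname{Im}F<0$ in the open first quadrant. Hence the principal branch of $\log(\kappa-F)$ is holomorphic on the closed quadrant, including infinity.

Integrate $\log(\kappa-F(\zeta))\,d\zeta/\zeta$ around a quarter annulus, and let its radii tend to $0$ and $\infty$. Taking imaginary parts gives

$$\int_0^\infty\arg(\kappa-F(s))\frac{ds}s=\frac\pi2\log\frac\kappa{\kappa-1}.$$

The argument is nonnegative, and it is at least $\pi/2$ wherever $\operatorname{Re}F(s)\ge\kappa$. The substitution $\sigma=s^2$ doubles logarithmic measure, which proves the lemma. □

A polynomial of degree $d$ vanishes to order at most $d/\nu$ along an irreducible hypersurface of degree $\nu$. We need a version of this fact that counts nearby zeros and is uniform in $d$. Zeros are counted with multiplicity.

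**Lemma 3.3.** *Let $T$ have a boundary patch of degree $\nu\ge2$. There are a compact set $\Sigma\subset\partial T$, a constant $C_1$, and a point $w$ whose closed unit ball lies in $T$, with the following property. For any family of at most $m$ polynomials $G_j$ of degrees $d_j\ge1$, there is $v\in\Sigma$ such that each polynomial $\theta\mapsto G_j(v-\theta w)$ is nonzero and, for every $L>0$, has at most*

$$d_j\Big(\frac1\nu+\frac{C_1\log2m}{L}\Big)$$

*complex zeros in $|\theta|\le e^{-L}$.*

**Proof.** Let $q$ define the patch, and let $V$ be its complex zero set. Choose $w\in\operatorname{int}T$ with $q(w)\ne0$, and scale it so that its unit ball lies in $T$.

The polynomial $\theta\mapsto q(v-\theta w)$ has degree $\nu$. Its discriminant is a nonzero polynomial in $v$, since $q$ is irreducible, and is invariant under translation along $w$. As $\partial T$ is a continuous graph in the direction $w$, the discriminant cannot vanish on a nonempty open part of $\partial T$. The implicit function theorem and a rescaling thus give a chart $\varphi$ as in Corollary 2.6, such that $\Sigma=\varphi(U)$ lies in $\partial T$ and the discriminant has no zero on $\Sigma$.

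Choose $R\ge1$ and $b\in(0,1]$ so that, for $v\in\Sigma$, the $\nu$ roots of $q(v-\theta w)$ have modulus at most $R$ and mutual distances at least $2b$. Put

$$Y=V\cap\{v-\theta w:v\in\Sigma,\ |\theta|\le R\}.$$

Fix a polynomial $G$ of degree $d\geq 1$, and write

$$G(x-\theta w)=\sum_ic_i(x)\theta^i,\qquad N=\max_{v\in\Sigma,\,|\theta|\le1}|G(v-\theta w)|.$$

Each $c_i$ has degree at most $d$. Also $N>0$, because $\Sigma+[-1,1]w$ has nonempty interior. Let the maximum be attained at $v=v_1$.

The open discs of radius $b$ about the roots of $q(v_1-\theta w)$ are disjoint. One of them, with centre $\theta_1$, therefore contains $n\le d/\nu$ zeros of $G(v_1-\theta w)$. With $v_2=v_1-\theta_1w\in Y$, factor

$$G(v_2-\theta w)=A\,\pi_1(\theta)\pi_2(\theta),\qquad \pi_1=\prod_{|\beta|<b}(\theta-\beta),\qquad \pi_2=\prod_{|\beta|\ge b}(1-\theta/\beta),$$

where $\beta$ runs over the zeros and $\deg\pi_1=n$.

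On $|\theta|\le b/2$ we have $|1/\pi_2|\le2^d$. Thus the Taylor coefficients of $1/\pi_2$ up to order $d$ have modulus at most $(4/b)^d$. Comparing coefficients of $\theta^n$ in $A\pi_1=G(v_2-\theta w)/\pi_2$ gives

$$|A|\le(d+1)(4/b)^d\max_{i\le n}|c_i(v_2)|.$$

Estimating each linear factor on $|\theta|\le R+1$ gives $N\le|A|((R+2)/b)^d$. Hence some $i\le d/\nu$ satisfies $\max_Y|c_i|\ge C^{-d}N$, with $C$ independent of $G$ and $d$. By Corollary 2.6,

$$|c_i(v)|\ge(2m)^{-C'd}N \tag{3.1}$$

for $v=\varphi(\xi)$ and all $\xi\in U$ outside a set of measure less than $|U|/m$.

Take such a $v$. Then $G(v-\theta w)$ is nonzero. Suppose it has $n'>i$ zeros in $|\theta|\le e^{-L}$. By Jensen's formula, the modulus of its leading coefficient, multiplied by $\prod\max\{1,|\beta|\}$ over its zeros, is at most $N$. Viète's formula for $c_i(v)$ has at most $2^d$ terms, each omitting exactly $i$ zeros. Therefore

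$$|c_i(v)|\le2^de^{-L(n'-i)}N.$$

Together with (3.1), this gives $n'\le d/\nu+(C'+1)d\log(2m)/L$. At most $m$ exceptional sets cannot cover $U$, so a single $v$ serves for all the $G_j$. □

**Lemma 3.4.** *Let $T$ have a boundary patch of degree $\nu\ge2$. There is $C$, depending only on $T$ and the patch, with the following property. For every description by $m$ functions analytic at $0$, there are $p\notin T$ and a closed ball in $T$, with centre $u$ and radius $\delta$, such that*

$$G_j(p)\langle\nabla G_j(p),u\rangle>0\quad\text{for all }j\in J, \tag{3.2}$$

$$\frac{\delta}{\|u\|+\delta}\ge\varepsilon_m:=\Big(1-\frac1\nu\Big)^{2m}e^{-C\sqrt{m\log2m}}. \tag{3.3}$$

**Proof.** Take $v$ and $w$ from Lemma 3.3, applied to the leading forms. Set

$$\alpha=\sqrt{\frac{\log2m}{m}}<1,\qquad \rho=e^{-10C_1\alpha m},\qquad \kappa=\frac{1-\alpha/10}{1/\nu+\alpha/10}>1,$$

$$\sigma_0=\frac{\alpha\rho}{40},\qquad \delta=\frac{\sigma_0}2\Big(1-\frac1\kappa\Big)^{2m},\qquad u=v+\delta w.$$

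The ball of radius $\delta$ about $u$ lies in $T$ by the choice of $w$.

Let $\gamma_j(\sigma)=G_j(u-\sigma w)$. Let $\gamma_j^0$ be its monic factor containing precisely the zeros in $|\sigma|\le\rho/2$, and put $n_j=\deg\gamma_j^0$. Both polynomials are real. Since $\delta\le\rho/2$, Lemma 3.3 with $L=10C_1\alpha m$ gives $n_j\le d_j(1/\nu+\alpha/10)$.

For $0<\sigma<\sigma_0$, every other zero $\beta$ satisfies $|\sigma/(\sigma-\beta)|\le\alpha/10$. Consequently,

$$\frac{\sigma\gamma_j'(\sigma)}{\gamma_j(\sigma)}\ge d_j\quad\Longrightarrow\quad\frac{\sigma(\gamma_j^0)'(\sigma)}{\gamma_j^0(\sigma)}\ge\Big(1-\frac\alpha{10}\Big)d_j\ge\kappa n_j.$$

If $n_j=0$, the left inequality never holds on $(0,\sigma_0)$. Otherwise, by Lemma 3.2, it holds there on a set of logarithmic measure at most $2\log\frac\kappa{\kappa-1}$.

The interval $(\delta,\sigma_0)$ has logarithmic measure $\log2+2m\log\frac\kappa{\kappa-1}$. It therefore contains a point $\sigma$ with $\gamma_j(\sigma)\ne0$ and $\sigma\gamma_j'(\sigma)/\gamma_j(\sigma)<d_j$ for all $j\in J$.

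Put $p=u-\sigma w$. Then $p\notin T$, since otherwise $v=p+(\sigma-\delta)w$ would be an interior point of $T$. Euler's identity gives

$$\langle\nabla G_j(p),u\rangle=d_j\gamma_j(\sigma)-\sigma\gamma_j'(\sigma),$$

and (3.2) follows.

Finally, $1/\kappa\le1/\nu+\alpha/6$, so

$$1-1/\kappa\ge(1-1/\nu)(1-\alpha/3)\ge(1-1/\nu)e^{-\alpha/2}.$$

Thus $\delta\ge\frac{\alpha}{80}e^{-(10C_1+1)\alpha m}(1-1/\nu)^{2m}$. Since $\alpha m=\sqrt{m\log2m}$ and $\|u\|+\delta\le\max_{x\in\Sigma}\|x\|+\|w\|+1$, we obtain (3.3). □

### 3.2. The lower bound

**Theorem 3.5.** *Suppose that the tangent cone $T$ of $D$ at $\bar x$ has a boundary patch of degree $\nu\ge2$, and let $\varepsilon_m$ be as in (3.3). For every description of $D$ by $m$ functions analytic at $\bar x$, there is a location problem with $k+1$ sites in the open unit ball about $\bar x$ such that:*

(1) *for all large $t$ there is $x(t)\in S_{\rm loc}(t)$, and $x(t)\to\bar x$ as $t\to+\infty$;*

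(2) *some unit vector $h\in T$ satisfies $\langle\nabla f_i(\bar x),h\rangle<-\varepsilon_m$ for all $i$, and hence $\bar x\notin S$;*

(3) *if $D=T$ and $\bar x=0$, then $\operatorname{dist}(0,S)\ge\varepsilon_m$.*

*These conclusions persist under small changes of the sites.*

**Proof.** Assume $\bar x=0$, and take $p,u,\delta$ from Lemma 3.4. By Lemma 3.1, some $G_j(p)$ is positive. Let $d$ be the least degree among these forms. As $s\downarrow0$,

$$\nabla P(sp)=2s^{2d-1}\Bigg(\sum_{G_j(p)>0,\ d_j=d}G_j(p)\nabla G_j(p)+O(s)\Bigg).$$

By (3.2), the sum has positive inner product with $u$. Hence $\nabla P(sp)\ne0$ on some interval $0<s\le s_0$, and

$$\frac{\nabla P(sp)}{\|\nabla P(sp)\|}\longrightarrow b,\qquad\text{where }\|b\|=1\text{ and }\langle b,u\rangle>0. \tag{3.4}$$

The vector $h=(u+\delta b)/\|u+\delta b\|$ belongs to $T$, and

$$\langle b,h\rangle>\frac\delta{\|u\|+\delta}\ge\varepsilon_m.$$

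Choose $c\in(0,1)$ with $c\langle b,h\rangle>\varepsilon_m$. Take as sites the vertices of a simplex containing $cb$ in its interior, small enough that $\|a_i\|<1$ and $\langle a_i,h\rangle>\varepsilon_m$ for all $i$. These are open conditions on the sites.

For large $t$, the intermediate value theorem gives $s(t)\in(0,s_0)$ with $t\|\nabla P(s(t)p)\|=c$. Necessarily $s(t)\to0$. Put $x(t)=s(t)p$. By (3.4),

$$\nabla f_i^{(t)}(x(t))=x(t)+t\nabla P(x(t))-a_i\longrightarrow cb-a_i.$$

For large $t$, the origin is therefore interior to the convex hull of these gradients. Thus there is $c_t>0$ with

$$\max_i\langle\nabla f_i^{(t)}(x(t)),y\rangle\ge c_t\|y\|\quad\text{for all }y.$$

Every other point sufficiently near $x(t)$ is then strictly worse in some penalized objective. This proves (1).

The inequalities in (2) hold because $\nabla f_i(0)=-a_i$. Approximating $h$ by a feasible direction gives a feasible direction of descent for all objectives, so $0\notin S$.

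For (3), let $x\in S$. Since $x+sh\in T$ for $s\ge0$, some $i$ satisfies $\langle x-a_i,h\rangle\ge0$. Hence $\|x\|\ge\langle x,h\rangle>\varepsilon_m$. □

**Corollary 3.6.** *If a description is analytic at $\bar x$ and the tangent cone there is not polyhedral, then Theorem 3.5 applies with some $\nu\ge2$. Moreover, the penalty (1.1) is not convex on any ball about $\bar x$.*

**Proof.** The first assertion follows from Lemma 3.1(2). For the second, take $\bar x=0$. Convexity would give $\langle\nabla P(sp),y-sp\rangle\le0$ for small $s$ and all $y\in D$ near $0$. By (3.4), we would have $\langle b,y\rangle\le0$ for these $y$, and hence for all $y\in T$. This contradicts $\langle b,h\rangle>0$. □

Analyticity cannot be weakened to $C^\infty$ smoothness. By [3], $D$ is the zero set of a nonnegative convex $C^\infty$ function $g_1$. Then $P=g_1^2$ is convex, so [14, Theorem 3.4] applies to all local solutions. This description has $\nabla g_1=0$ throughout $D$. Degeneracy of the constraint gradients alone therefore does not produce false limits.

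### 3.3. Sharpness of the bound

Incomplete polynomials show that the constant in Lemma 3.2 can be approached on a single interval.

**Lemma 3.7.** *Let $\kappa>1$ and $1<\Lambda<(1-1/\kappa)^{-2}$. There are real polynomials $\chi$ of arbitrarily large degree $n$ such that $\chi>0$ and $\sigma\chi'(\sigma)/\chi(\sigma)\ge\kappa n$ on $[1,\Lambda]$.*

**Proof.** Choose $\vartheta>1-1/\kappa$ and $a,c$ with $\vartheta^2<a<c/\Lambda<c<1$. Take $p_N$ from Theorem 2.5. Bernstein's inequality for $p_N-1$ on $[a,1]$ gives $p_N'=o(N)$ uniformly on $[c/\Lambda,c]$.

The polynomial $\chi(\sigma)=\sigma^Np_N(c/\sigma)$ has degree $n\le(1-\vartheta)N$. For large $N$ it is positive on $[1,\Lambda]$, and there

$$\sigma\chi'/\chi=N-o(N)\ge\kappa(1-\vartheta)N\ge\kappa n.$$

In particular it is not constant. Its powers give arbitrarily large degrees. □

**Theorem 3.8.** *Let $D$ be a regular cone of degree $\nu$, and let $1<\Lambda<(1-1/\nu)^{-2}$. There is $C$ such that, for all large $m$, the cone has a description by $m$ homogeneous polynomials with the following property.*

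*Let $f$ be convex and differentiable, let $t_n\to+\infty$, and let $\bar x$ be a cluster point of $x^{(n)}\in S_{\rm cr}(t_n)$. Then $\bar x\in S$ or $\bar x=0$. If every $f_i$ is $\mu$-strongly convex, then*

$$\operatorname{dist}(\bar x,S)\le C\Lambda^{-m}\mu^{-1}\max_i\|\nabla f_i(0)\|.$$

**Proof.** Let $B$ and $q$ be as in Definition 2.2(2). Choose $\kappa>\nu$ with $\Lambda<(1-1/\kappa)^{-2}$, and $\eta\in(0,1)$ with $(1-\eta)\kappa>\nu$. Take $\chi$ from Lemma 3.7, of degree $n_0$ so large that $2n_0((1-\eta)\kappa-\nu)>\nu+1$.

Put $\psi(\sigma)=(\sigma-1)\chi(\sigma)^2$. Let $d$ be the odd number among $\nu(2n_0+1)$ and $\nu(2n_0+1)+1$. Then $d<2(1-\eta)\kappa n_0$, so

$$\psi\le0\text{ on }(-\infty,1],\qquad (1-\eta)\sigma\psi'(\sigma)>d\,\psi(\sigma)>0\text{ on }(1,\Lambda]. \tag{3.5}$$

*Step 1: a neighbourhood of $B$.* We claim that there is $c>0$ such that every $y\notin B$ sufficiently close to $B$ satisfies

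$$q(y)>0,\qquad\langle\nabla q(y),y\rangle\ge c,\qquad\langle\nabla q(y),y'-y\rangle\le-(1-\eta)q(y)\quad(y'\in B). \tag{3.6}$$

The first two inequalities hold because $\nabla q$ is a nonzero outer normal on $\partial B$ and $0\in\operatorname{int}B$.

For the third, note that $\partial B$ contains no segment. Otherwise $q$ would vanish on a line whose intersection with $\partial B$ is nonempty, open and closed in that line, contrary to compactness.

Let $y_0$ be the projection of $y$ onto $B$, and put $\theta=\|y-y_0\|$. Then $q(y)=\theta\|\nabla q(y_0)\|+O(\theta^2)$, and

$$\langle\nabla q(y),y'-y\rangle\le-q(y)+O(\theta^2)+\langle\nabla q(y_0),y'-y_0\rangle+C'\theta\|y'-y_0\|.$$

Fix $\varrho>0$. If $\|y'-y_0\|\le\varrho$, the last two terms sum to at most $C'\varrho\theta$. If $\|y'-y_0\|\ge\varrho$, strict convexity and compactness make their sum negative for all small $\theta$, uniformly in $y_0$ and $y'$. Taking $\varrho$ small proves the claim.

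Fix a polytope $Q=\{y:\langle u_i,y\rangle\le1,\ i=1,\dots,m_0\}$ such that $B\subset\operatorname{int}Q$ and (3.6) holds on $Q\setminus B$.

*Step 2: the constraints.* Put $M=m-m_0-1$ and

$$\tau_l=\Lambda^{l-M-1}\max_Qq\quad(1\le l\le M+1),\qquad\varepsilon=2d\tau_1/c.$$

Thus $\varepsilon=C\Lambda^{-m}$ with $C$ independent of $m$. Take $m$ large enough that $M\ge1$ and $\varepsilon<1$. With $\ell_i(y,z)=\langle u_i,y\rangle-z$, consider the following $m$ forms of degree $d$:

$$g_0=z^dq(y/z),\qquad g_l=z^d\psi\big(q(y/z)/\tau_l\big)\quad(1\le l\le M),\qquad\ell_i^d\quad(1\le i\le m_0).$$

All are nonpositive on $D$. Outside the cone over $Q$, some $\ell_i^d$ is positive. Inside that cone but outside $D$, the form $g_0$ is positive. Any positive multiples of these forms therefore describe $D$.

*Step 3: the weights.* Let $W=\{((1-\varepsilon)y',1):y'\in B\}$. We choose the multiples so that

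$$\langle\nabla P(x),v\rangle<0\quad\text{for all }x\notin D,\ v\in W. \tag{3.7}$$

For a form $g$ of degree $d$ and $v=(y'',1)$, Euler's identity gives

$$\langle\nabla g(y,1),v\rangle=d\,g(y,1)+\langle\nabla_yg(y,1),y''-y\rangle.$$

Let $y\in Q$ and $y''=(1-\varepsilon)y'$ with $y'\in B$. Then $y''\in B$ and $y''-y=(1-\varepsilon)(y'-y)-\varepsilon y$. If $0<q(y)\le\tau_1$, then (3.6) yields

$$\langle\nabla g_0(y,1),v\rangle\le d\tau_1-\varepsilon c<0. \tag{3.8}$$

If $\tau_l<q(y)\le\tau_{l+1}$, then (3.5) and (3.6), with $\sigma=q(y)/\tau_l$, yield

$$\langle\nabla g_l(y,1),v\rangle\le d\,\psi(\sigma)-(1-\eta)\sigma\psi'(\sigma)<0. \tag{3.9}$$

We use an elementary fact. If $F_1,F_2$ are continuous on a compact set, $F_2\le0$, and $F_1<0$ wherever $F_2=0$, then $F_1+AF_2<0$ for all large $A$.

Start with $P_0=(g_0)_+^2$. Suppose that $\langle\nabla P_{l-1}(y,1),v\rangle<0$ whenever $y\in Q$, $0<q(y)\le\tau_l$ and $v\in W$. For $l=1$, this follows from (3.8). Apply the fact on $\{y\in Q:\tau_l\le q(y)\le\tau_{l+1}\}\times W$, with

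$$F_1=\langle\nabla P_{l-1}(y,1),v\rangle,\qquad F_2=\langle\nabla (g_l)_+^2(y,1),v\rangle.$$

By (3.9), $F_2\le0$, with equality only where $q(y)=\tau_l$. Also, $(g_l)_+^2$ has zero gradient where $q(y)\le\tau_l$. For large $A_l$, the function $P_l=P_{l-1}+A_l(g_l)_+^2$ therefore satisfies the induction hypothesis up to $\tau_{l+1}$.

By homogeneity, $P_M$ satisfies (3.7) on the part of the cone over $Q$ lying outside $D$. Now put

$$P=P_M+A\sum_i(\ell_i)_+^{2d}.$$

The new sum has zero gradient on the cone over $Q$. Outside that cone, its derivative along $v\in W$ is negative, because every $\ell_i(v)<0$. Apply the fact once more, on $\{x:\|x\|=1,\ \max_i\ell_i(x)\ge0\}\times W$. For large $A$, homogeneity gives (3.7). This $P$ is the penalty (1.1) for the description $g_0,\ \sqrt{A_l}\,g_l,\ \sqrt A\,\ell_i^d$.

Every $u\in D$ is within distance $\varepsilon\|u\|$ of a nonnegative multiple of a point of $W$. Since $\nabla P=0$ on $D$, (3.7) implies

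$$\langle\nabla P(x),u\rangle\le\varepsilon\|\nabla P(x)\|\,\|u\|\quad(x\in\mathbb R^k,\ u\in D). \tag{3.10}$$

*Step 4: the cluster points.* Pass to a subsequence along which $x^{(n)}\to\bar x$ and the multipliers in (2.1) converge to $\lambda$. With $\Phi=\sum_i\lambda_if_i$, we obtain

$$t_n\nabla P(x^{(n)})\longrightarrow a:=-\nabla\Phi(\bar x).$$

Hence $\nabla P(\bar x)=0$, and (3.7) gives $\bar x\in D$.

If $\bar x\in\operatorname{int}D$, then $a=0$. If $\bar x\in\partial D\setminus\{0\}$, only $g_0$ can be positive near $\bar x$. In that case $a$ is a nonnegative multiple of the outer normal $\nabla g_0(\bar x)\neq 0$. In both cases $\bar x$ minimizes $\Phi$ on $D$, so $\bar x\in S$.

Finally, suppose that $\bar x=0$ and that the objectives are $\mu$-strongly convex. The minimizer $x^*$ of $\Phi$ on $D$ belongs to $S$ and satisfies $\langle\nabla\Phi(x^*),x^*\rangle\le0$. Passing to the limit in (3.10), we get

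$$\mu\|x^*\|^2\le\langle\nabla\Phi(x^*)-\nabla\Phi(0),x^*\rangle\le\langle a,x^*\rangle\le\varepsilon\|a\|\,\|x^*\|.$$

Since $\|a\|\le\max_i\|\nabla f_i(0)\|$, the theorem follows. □

Define the *error* of a description of a cone as the supremum of $\operatorname{dist}(\bar x,S)$ over all location problems with sites in the unit ball, all $t_n\to+\infty$, and all cluster points $\bar x$ of sequences $x^{(n)}\in S_{\rm loc}(t_n)$. Let $E_m$ be the infimum of the errors of all descriptions by $m$ functions analytic at $0$.

**Corollary 3.9.** *For a regular cone of degree $\nu$,*

$$\lim_{m\to\infty}E_m^{1/m}=\Big(1-\frac1\nu\Big)^2.$$

*The limit is unchanged if only polynomial descriptions are allowed, or if $S_{\rm loc}$ is replaced by $S_{\rm cr}$. For the second-order cone in $\mathbb R^k$ with fixed $k\ge3$, we have $E_m=4^{-m+o(m)}$.*

**Proof.** In each variant, Theorem 3.5 gives $E_m\ge\varepsilon_m$. Theorem 3.8 with $\mu=1$ gives $\limsup E_m^{1/m}\le1/\Lambda$. Let $\Lambda\uparrow(1-1/\nu)^{-2}$. □

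**Example 3.10.** Describe the second-order cone in $\mathbb R^3$ by

$$g_1=x_1^2+x_2^2-x_3^2,\qquad g_2=-x_3.$$

For $p=(2,0,1)$ and $a=(2,0,-1)$, we have $\nabla P(sp)=12s^3a$ for $s>0$. Take the four sites $a+\frac14(\pm1,\pm1,\pm1)$ with an even number of minus signs. They span a tetrahedron with centre $a$ and inradius $1/(4\sqrt3)$.

Put $x(t)=(12t)^{-1/3}p$. Then $x(t)+t\nabla P(x(t))=a+x(t)$ is interior to the tetrahedron for $t\ge400$. As in the proof of Theorem 3.5, $x(t)\in S_{\rm loc}(t)$ for these $t$, and $x(t)\to0$.

However, $h=(1,0,1)/\sqrt2$ lies in the cone, and $\langle a_i,h\rangle\ge1/(2\sqrt2)$ for each site. Thus every weak efficient solution of the original problem is at distance at least $1/(2\sqrt2)$ from the limit.

## 4. Conclusion

The convergence theorem of [14] for global solutions uses only the continuity of $P$, so it remains valid for every description considered here. It cannot be extended to local solutions when (1.1) is built from constraints analytic at a point with a nonpolyhedral tangent cone. Redundant inequalities can reduce the resulting error, but no finite number of them removes it. For regular cones, Corollary 3.9 gives the exact exponential rate.

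The obstruction concerns descriptions in the original variables. It does not apply to penalties such as $\operatorname{dist}(\cdot,D)^2$. The objectives in Theorem 3.5 depend on the description, and there are $k+1$ of them. We have not determined the rate for fewer objectives, or whether the lower bound is attained for the cone of positive semidefinite $n\times n$ matrices with $n\ge3$.
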